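\documentclass[11pt]{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\sint}{\mathsf{int}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LEL}{\mathcal{EL}_{\sint}}
\newcommand{\LPAL}{\mathcal{PAL}}
\newcommand{\EL}{\mathsf{EL}_{\sint}}
\newcommand{\PAL}{\mathsf{PAL}_{\sint}}

\title{Truth-Table Countermodels for Topological Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

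\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof that the axioms of \citet{Bjorndahl13} for single-agent knowledge, interior, and public announcements are sound and complete for the class of all topological subset models. For an unprovable announcement-free formula $\phi$, we choose a Boolean combination $\beta$ of its subformulas such that $K\beta \to \phi$ is unprovable and $\beta$ is true on as few rows of the truth table as possible. These rows are the points of a finite countermodel. No maximal consistent sets or existence lemmas are needed. Announcements are eliminated by structural induction, without a complexity measure.
\end{abstract}

\section{Introduction} \label{sec:int}

A truth table settles a question of propositional logic by listing the possibilities. We can draw up such a table for an epistemic formula too, by giving each modal subformula a column of its own. The trouble is that the rows no longer stand alone: whether $K\psi$ is true on one row depends on which other rows the agent considers possible. To turn the table into a model, we have to decide which rows to keep.

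Subset space semantics \citep{DMP96} evaluates a formula at a world together with a set of worlds representing the agent's information. \citet{WA13} interpret a public announcement \citep{Plaza07} as shrinking this set. In the topological version due to \citet{Bjorndahl13}, the set shrinks to the \emph{interior} of the announced proposition. Bjorndahl's main theorem is that the logic of knowledge and interior is axiomatized by $\mathsf{S5}$ for the former, $\mathsf{S4}$ for the latter, and one scheme linking them. Six reduction schemes extend the axiomatization to announcements.

The existing proofs that I know of go through canonical models. Bjorndahl puts a topology on the collection of maximal consistent sets. Alternatively, one can recognize the announcement-free system as $\mathsf{S4}$ with a universal modality \citep{GP92}, take a generated submodel of its canonical relational model, and convert the preorder into a topology. Either way, the work lies in producing enough points: whenever a modal formula fails, a witness is supplied by proving a set of formulas consistent and extending it to a maximal one.

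This article replaces that work with a single finite choice: \emph{keep as few rows as the agent can consistently know the world to lie among}, given that the target formula is false. No witnesses have to be constructed, since a set of rows that cannot be made smaller already contains them. One short lemma records this, and both modal cases of the Truth Lemma follow from it. The axioms, the semantics, and the class of models are exactly Bjorndahl's, and the proof assumes no modal completeness or representation theorem.

Section \ref{sec:pre} fixes the semantics and the axioms, and Section \ref{sec:mot} illustrates the idea. All proofs are in Section \ref{sec:tch}. Section \ref{sec:dis} compares the argument with earlier ones and identifies what it borrows from them.

\section{Preliminaries} \label{sec:pre}

The definitions in this section are those of \citet{Bjorndahl13}.

\subsection{Topological Subset Semantics}

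The language $\LPAL$ is given by
$$\phi ::= p \mid \lnot\phi \mid \phi \land \phi \mid K\phi \mid \sint(\phi) \mid [\phi]\phi,$$
where $p$ ranges over a countable set of primitive propositions. The other Boolean connectives are abbreviations, and $\LEL$ is the fragment without announcements.

A \defin{topological subset model} $\X = (X,\T,v)$ consists of a nonempty set $X$, a topology $\T$ on $X$, and a set $v(p) \subseteq X$ for each $p$. We write $\Int A$ for the interior of $A \subseteq X$. Formulas are evaluated at \defin{epistemic scenarios}, that is, pairs $(x,U)$ with $x \in U \in \T$. Writing $\val{\phi}^U$ for the set of $x \in U$ such that $(x,U) \models \phi$, the truth conditions are
$$
\begin{array}{rclcrcl}
\val{p}^U & = & v(p) \cap U, & & \val{\lnot\phi}^U & = & U \setminus \val{\phi}^U,\\[3pt]
\val{\phi \land \psi}^U & = & \val{\phi}^U \cap \val{\psi}^U, & & \val{\sint(\phi)}^U & = & \Int\val{\phi}^U,
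\end{array}
$$
together with
\begin{align}
\val{K\phi}^U &= U \text{ if } \val{\phi}^U = U, \text{ and } \emptyset \text{ otherwise}, \label{eqn:kno}\\
\val{[\alpha]\psi}^U &= (U \setminus V) \cup \val{\psi}^V, \text{ where } V = \Int\val{\alpha}^U. \label{eqn:ann}
\end{align}
A formula is \defin{valid} if it is true at every epistemic scenario of every such model.

\subsection{The Axiom Systems}

The system $\EL$, in the language $\LEL$, has as axioms all instances of propositional tautologies and of the following schemes, where $\Box$ is either $K$ or $\sint$:
\begin{gather*}
\Box(\phi \to \psi) \to (\Box\phi \to \Box\psi), \qquad \Box\phi \to \phi, \qquad \Box\phi \to \Box\Box\phi,\\
\lnot K\phi \to K\lnot K\phi, \qquad \mathbf{(KI)}\ \ K\phi \to \sint(\phi).
\end{gather*}
Its rules are modus ponens and necessitation for both modalities. As in any normal modal logic, if $\phi \to \psi$ is provable then so is $\Box\phi \to \Box\psi$, and $(\Box\phi \land \Box\psi) \to \Box(\phi \land \psi)$ is provable.

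The system $\PAL$ has the same schemes and rules, now ranging over $\LPAL$, and in addition the \defin{reduction schemes}:
$$
\begin{array}{lrcl}
\mathrm{(R1)} & [\alpha]p & \leftrightarrow & (\sint(\alpha) \to p)\\
\mathrm{(R2)} & [\alpha]\lnot\psi & \leftrightarrow & (\sint(\alpha) \to \lnot[\alpha]\psi)\\
\mathrm{(R3)} & [\alpha](\psi \land \chi) & \leftrightarrow & ([\alpha]\psi \land [\alpha]\chi)\\
\mathrm{(R4)} & [\alpha]K\psi & \leftrightarrow & (\sint(\alpha) \to K[\alpha]\psi)\\
\mathrm{(R5)} & [\alpha]\sint(\psi) & \leftrightarrow & (\sint(\alpha) \to \sint([\alpha]\psi))\\
\mathrm{(R6)} & [\alpha][\psi]\chi & \leftrightarrow & [\sint(\alpha) \land [\alpha]\sint(\psi)]\chi.
\end{array}
$$
The symbol $\vdash$ always refers to provability in $\EL$.

\section{Motivation} \label{sec:mot}

Call a formula of $\LEL$ \defin{prime} if it is a primitive proposition or begins with $K$ or $\sint$. The truth table for $\phi$ has a column for each prime subformula of $\phi$, and a row for each assignment of truth values to these columns. A Boolean combination $\beta$ of the columns picks out a set of rows, and $K\beta$ says that the agent has ruled out the others. Here is what happens when we let the agent rule out as much as possible without making $\phi$ provable.

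\begin{example}[True but Not Announceable]
Let $\phi$ be $p \to \sint(p)$. Listing the values of $p$ and $\sint(p)$ in that order, the rows are $11$, $10$, $01$, and $00$. Only $10$ falsifies $\phi$, so $K\beta \to \phi$ is provable whenever $\beta$ excludes this row. It is also provable when $\beta$ allows \emph{only} this row, for then $K\beta$ implies $Kp$, and hence $\sint(p)$. So at least two rows must be kept.

Two are enough. The formula $\beta = \lnot\sint(p)$ keeps $10$ and $00$. These rows describe the two points of an indiscrete space in which $p$ holds at just one point, and at that point $K\beta \to \phi$ is false. The row $00$ is the witness to the failure of $\sint(p)$, and it is present because the row $10$ could not be kept alone. \qed
\end{example}

In the example we recognized the countermodel by inspection. The proof of Theorem \ref{thm:sac} shows that \emph{every} choice of $\beta$ with the fewest rows yields one.

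\section{Technical Results} \label{sec:tch}

We first dispose of soundness and of the announcement operator.

\begin{proposition} \label{pro:snd}
Every theorem of $\PAL$, and hence of $\EL$, is valid.
\end{proposition}

\begin{proof}
Fix a model and an open set $U$. The Boolean connectives are interpreted classically in $U$. The schemes for $K$ are immediate from (\ref{eqn:kno}). Those for $\sint$ hold because $\Int$ preserves binary intersections, is idempotent, and satisfies $\Int A \subseteq A$. The scheme $\mathbf{(KI)}$ holds because $\Int U = U$. This equation and (\ref{eqn:kno}) also show that the necessitation rules preserve validity, as does modus ponens.

For the reduction schemes, let $V = \Int\val{\alpha}^U$, $A = \val{[\alpha]\psi}^U$, and $W = \Int\val{\psi}^V$. At points of $U \setminus V$, both sides of (R1)--(R5) are true. At points of $V$, evaluating $[\alpha]\xi$ under $U$ amounts to evaluating $\xi$ under $V$, for any $\xi$. This gives (R1)--(R3). It gives (R4) since $A = U$ iff $\val{\psi}^V = V$, and (R5) since $V \cap \Int A = \Int(V \cap A) = W$. Finally, by (\ref{eqn:ann}) the extension under $U$ of $\sint(\alpha) \land [\alpha]\sint(\psi)$ is the open set $W \subseteq V$. So both sides of (R6) have extension $(U \setminus W) \cup \val{\chi}^W$.
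\end{proof}

\begin{proposition} \label{pro:red}
Every $\LPAL$ formula is provably equivalent in $\PAL$ to an $\LEL$ formula.
\end{proposition}

\begin{proof}
Let $R$ be the set of formulas having such an equivalent. It contains the primitive propositions and is closed under $\lnot$, $\land$, $K$, $\sint$, and provable equivalence. It therefore suffices to show, by structural induction on $\xi \in \LPAL$, that
$$[\alpha]\xi \in R \quad \text{for every } \alpha \in R.$$
If $\xi$ is $p$, $\lnot\psi$, $\psi \land \chi$, $K\psi$, or $\sint(\psi)$, the right-hand side of the corresponding scheme (R1)--(R5) is in $R$ by the inductive hypothesis and the closure properties. Suppose $\xi = [\psi]\chi$. The hypothesis for $\psi$ and (R5) give $[\alpha]\sint(\psi) \in R$, so $\alpha' \coloneqq \sint(\alpha) \land [\alpha]\sint(\psi)$ is in $R$. The hypothesis for $\chi$ now gives $[\alpha']\chi \in R$, and (R6) finishes the case.
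\end{proof}

We come to the main result.

\begin{theorem} \label{thm:sac}
$\EL$ is sound and complete for $\LEL$ over the class of all topological subset models. Moreover, an unprovable formula with $n$ prime subformulas has a countermodel with at most $2^n$ points.
\end{theorem}

\begin{proof}
Soundness is part of Proposition \ref{pro:snd}. Suppose $\nvdash \phi$. Let $P$ be the set of prime subformulas of $\phi$, and let $B$ be the closure of $P$ under $\lnot$ and $\land$. Then $B$ contains $\phi$ and is closed under subformulas. A \defin{row} is an assignment of truth values to the members of $P$; it extends to $B$ by the usual truth tables.

\emph{Among all $\beta \in B$ with $\nvdash K\beta \to \phi$, choose one that is true on the fewest rows.} There is such a $\beta$, since any tautology in $B$ is a candidate. Let $X$ be the set of rows on which $\beta$ is true, and for $\psi \in B$ let $|\psi|$ be the set of rows in $X$ on which $\psi$ is true.

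The formula $\theta \coloneqq K\beta \land \lnot\phi$ is consistent. Write
$$\Vdash \psi \quad \text{iff} \quad \vdash \theta \to K\psi.$$
Since $K$ is normal, $\Vdash$ holds of all theorems and is closed under modus ponens. Also, $\Vdash \psi$ implies $\Vdash K\psi$ by the axiom $K\psi \to KK\psi$, and therefore implies $\Vdash \sint(\psi)$ by $\mathbf{(KI)}$. In short, $\Vdash$ obeys all the axioms and rules of $\EL$.

\begin{lemma} \label{lem:min}
For every $\psi \in B$:
\begin{enumerate}[(a)]
\item $|\psi| = X$ iff $\Vdash \psi$;
\item if $|\psi| \neq X$, then $\Vdash \lnot K\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\psi| = X$, then $\beta \to \psi$ is an instance of a tautology, so $\vdash K\beta \to K\psi$ and hence $\Vdash \psi$. If $|\psi| \neq X$, then $\beta \land \psi$ is true on fewer rows than $\beta$, so $\vdash K(\beta \land \psi) \to \phi$. It follows that $\vdash \theta \to \lnot K\psi$. This rules out $\Vdash \psi$, as $\theta$ is consistent, and it yields $\Vdash \lnot K\psi$ by the axiom $\lnot K\psi \to K\lnot K\psi$.
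\end{proof}

We cannot have $\Vdash \phi$, since $\theta$ would then imply both $\phi$ and $\lnot\phi$. So by (a) there is a row $x \in X \setminus |\phi|$; in particular, $X \neq \emptyset$.

Call $\gamma \in B$ \defin{stable} if $\vdash \gamma \to \sint(\gamma)$. Tautologies are stable, as is the conjunction of two stable formulas. The sets $|\gamma|$ with $\gamma$ stable therefore form a basis for a topology $\T$ on $X$. Put $v(p) = |p|$ for $p \in P$, and $v(p) = \emptyset$ for the other primitive propositions.

\begin{lemma}[Truth Lemma] \label{lem:tru}
In the model $(X,\T,v)$, we have $\val{\psi}^X = |\psi|$ for every $\psi \in B$.
\end{lemma}

\begin{proof}
We use structural induction. Primitive propositions and Boolean connectives are immediate, so assume the claim for $\psi$.

Suppose $K\psi \in B$. If $|\psi| = X$, then $\Vdash \psi$ by (a), so $\Vdash K\psi$, and $|K\psi| = X$ by (a). Otherwise $\Vdash \lnot K\psi$ by (b), and $|K\psi| = \emptyset$ by (a). This agrees with (\ref{eqn:kno}).

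Suppose $\sint(\psi) \in B$. This formula is stable, so $|\sint(\psi)|$ is open, and $|\sint(\psi)| \subseteq |\psi|$ by (a) applied to the axiom $\sint(\psi) \to \psi$. For any stable $\gamma$, using (a) at the first and last steps,
$$|\gamma| \subseteq |\psi| \;\Rightarrow\; {\Vdash \gamma \to \psi} \;\Rightarrow\; {\Vdash \sint(\gamma) \to \sint(\psi)} \;\Rightarrow\; {\Vdash \gamma \to \sint(\psi)} \;\Rightarrow\; |\gamma| \subseteq |\sint(\psi)|.$$
Thus $|\sint(\psi)|$ is the largest open subset of $|\psi|$, as required.
\end{proof}

Since $x \notin |\phi|$, the formula $\phi$ is false at the scenario $(x,X)$. There are $2^n$ rows in all, which gives the bound.
\end{proof}

\begin{corollary} \label{cor:sac}
$\PAL$ is sound and complete for $\LPAL$ over the class of all topological subset models.
\end{corollary}

\begin{proof}
Soundness is Proposition \ref{pro:snd}. Given a valid $\phi$, Proposition \ref{pro:red} provides a provably equivalent $\phi' \in \LEL$. It is valid by soundness, hence provable by Theorem \ref{thm:sac}. So $\phi$ is a theorem of $\PAL$.
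\end{proof}

This completes the proof of Bjorndahl's axiomatization results. His canonical model also satisfies \emph{infinite} consistent sets, although his theorem does not state this. Our argument does the same if we allow Zorn's lemma and propositional compactness, neither of which was needed above. As usual, a set is consistent if no finite conjunction of its members is refutable.

\begin{proposition} \label{pro:str}
In each of $\EL$ and $\PAL$, every consistent set of formulas is true at some epistemic scenario of some topological subset model.
\end{proposition}

\begin{proof}
By Propositions \ref{pro:snd} and \ref{pro:red}, it is enough to treat an $\EL$-consistent set $\Gamma \subseteq \LEL$. Let $P$ consist of all prime formulas, so that $B = \LEL$. Choose $\Delta \subseteq B$ maximal such that $\Theta \coloneqq \Gamma \cup \{K\delta : \delta \in \Delta\}$ is consistent, and let $X$ be the set of rows satisfying $\Delta$. Define $|\psi|$ as before, and let $\Vdash \psi$ mean that some finite conjunction from $\Theta$ provably implies $K\psi$. Again $\Vdash$ obeys the axioms and rules of $\EL$.

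If $|\psi| = X$, then by compactness finitely many members of $\Delta$ tautologically imply $\psi$, so $\Vdash \psi$. If $|\psi| \neq X$, then $\psi \notin \Delta$, so $\Theta$ implies $\lnot K\psi$ by maximality. Lemma \ref{lem:min} follows as before. For a finite conjunction $\gamma$ from $\Gamma$, consistency rules out $\Vdash \lnot\gamma$, so $|\gamma| \neq \emptyset$ by (a). By compactness, some row $x \in X$ satisfies $\Gamma$. The definition of the model and the proof of Lemma \ref{lem:tru} are unchanged, so $\Gamma$ is true at $(x,X)$.
\end{proof}

\section{Discussion} \label{sec:dis}

The results above are known; the contribution is the proof of Theorem \ref{thm:sac}. The canonical model proof of \citet{Bjorndahl13} needs Lindenbaum's lemma, the properties of maximal consistent sets, an equivalence relation on these sets, and a separate consistency-and-extension argument for each modality. The same plan underlies the multi-agent version of \citet{vDKO16}, and canonical models are also used for related logics by \citet{BOV17} and \citet{MMPS26}.

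The shortest route I know in the literature is the relational one, through $\mathsf{S4}$ with the universal modality \citep{GP92}, whose topological reading is developed by \citet{Bennett96} and \citet{Shehtman99}. Its brevity comes from quoting the canonical model theorem. Written out, it needs Lindenbaum's lemma, the existence lemma, verification of the frame conditions, invariance under generated submodels, and the passage from preorders to topologies. A finite countermodel then takes a further filtration. In the present proof, Lemma \ref{lem:min} replaces all of the machinery for finding and selecting points. We never define an accessibility relation or check that a row is consistent, and the model is finite from the start.

Several ingredients are old. Treating rows of a truth table as possible worlds for $\mathsf{S5}$ goes back to \citet{Carnap46} and \citet{Kripke59}. Completeness proofs confined to finitely many formulas are familiar from \citet{KP81}, and the minimal choice of $\beta$ can be seen as a one-step substitute for the repeated elimination of rows in \citet{Pratt79}. Lemma \ref{lem:min} says that, as far as $B$ is concerned, $\beta$ is all the agent knows, in the spirit of \citet{Levesque90}. Its algebraic counterpart is the passage to a simple quotient of a monadic algebra \citep{Halmos55}. Generating a topology from the open elements of a finite Boolean subalgebra is the device of \citet{McKinsey41} and \citet{MT44}, and the interior case of our Truth Lemma follows the pattern of the topological proof for $\mathsf{S4}$ in \citet{AvBB03}, as does Bjorndahl's. What I have not found elsewhere is the use of a single minimal $\beta$ to handle knowledge and interior together.

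As for announcements, Proposition \ref{pro:red} dispenses with the weighted complexity measure of \citet{Bjorndahl13} by quantifying over the announced formula in the inductive hypothesis. I claim no novelty for the general idea of structural reduction, which is used for relational semantics by \citet{From21}; see also the formalization of \citet{BP26}. Some care is needed over which rules such a reduction uses \citep{WC13}. Ours never replaces equivalents inside an announcement operator, so it works in $\PAL$ as originally defined.

Finally, the construction relies on there being one agent, whose knowledge ranges over the whole countermodel. With several agents a single set of rows no longer determines what is known, and the argument as given does not cover that case.

\end{document}
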